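# Recrossings and the Speed of Adaptive Aggregation Methods for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask how fast the adaptive aggregation method of Bertsekas and Castañon becomes when its groups are chosen as well as possible. We answer this for policy evaluation in any reversible chain, with groups averaged by the stationary distribution. Consider the number of steps with m groups needed to halve the error in the energy norm, for the worst cost vector. Up to a squared logarithm, it equals the *recrossing number* of the chain: the largest factor by which the best m-state aggregated chain overestimates the frequency of passages between two sets of states. The lower bound holds for every way of choosing the groups. The upper bound is attained by solving minimum cut problems built from the residual. For two groups, neither bound can be improved by more than a constant factor. We also give chains with bounded recrossing number on which grouping by residual size, or groups fixed in advance, need a number of steps that grows as a power of the horizon.**

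## I. Introduction

LET $P$ be the transition matrix of a Markov chain with states $1,\dots,n$, let $g$ be a cost vector, and let $\alpha\in(0,1)$. Evaluating a stationary policy in discounted dynamic programming amounts to finding the solution $J^*$ of

$$J=T(J),\qquad T(J)=g+\alpha PJ. \tag{1}$$

A *successive approximation step* replaces $J$ by $T(J)$. An *aggregation step* divides the states into $m$ groups, solves an equation like (1) for an $m$-state aggregated chain, and adds to $J$ a correction that is constant on each group.

Bertsekas and Castañon [1] proposed forming new groups at every aggregation step, by sorting the states according to the residual $T(J)-J$. They write the next residual as a sum of two terms, and design their rule to make the first one small. The second term measures how poorly the aggregated chain imitates $P$, and the rule does not control it. This suggests a question that does not seem to have been considered. *If the groups were chosen as well as possible at every step, how many steps would be needed, and which property of the chain would decide?*

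We answer this question for reversible chains. Take two disjoint sets of states $A$ and $B$, and draw a boundary between them. The two-state aggregated chain counts every crossing of the boundary as a passage from one side to the other. The true chain may cross and recross many times for each trip from $A$ to $B$. Place the boundary so as to minimize this overcount, and then take the worst pair $A,B$. We call the resulting ratio $\kappa_2$, and define $\kappa_m$ in the same way with $m$ groups.

Let $N_m$ be the number of steps needed to halve the error in the energy norm, with the best groups and the worst cost vector. Our main result is

$$\frac{\kappa_m}{432}\le N_m\le 1500\,\kappa_m(L+3)^2. \tag{2}$$

Here $L$ is a logarithmic quantity, at most $\log_2(2n/(1-\alpha))$ when $P$ is symmetric. The groups that attain the upper bound are computed from the residual and $P$. We also prove the following.

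1) On every reversible chain, $N_m$ is at most of order $L^2\,[1+1/(m\sqrt{1-\alpha})]$. A random walk shows that this is the right order, apart from the factor $L^2$.

2) If the chain consists of ergodic classes with spectral gaps bounded below, two groups need $O(L^2)$ steps, however many classes there are. The same holds for a bounded number of such classes under weak coupling, whatever the coupling strengths.

3) There are chains with $\kappa_2\le4$ on which grouping by residual size needs order $1/(1-\alpha)$ steps. There are others on which any $m$ groups fixed before $g$ is known need order $1/\sqrt{1-\alpha}$ steps, even with Krylov acceleration. An analytical separation of adaptive from fixed groups was sought in [1]. We obtain one, but for a different adaptive rule.

4) The square of the logarithm in (2) is necessary when $m=2$.

These results count steps. Choosing the groups costs more than sorting, and we make no claim of superiority in total arithmetic.

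Earlier convergence theory mostly concerns groups that stay fixed [2]–[4]. In particular, Napov and Notay [4] bound the rate of a two-level method by the quality of the individual aggregates. Bounds on the error of a single aggregated solution appear in [5], [6]. The adaptive schemes of [7], [8] group states by their estimated costs, and their guarantees concern the accuracy of the resulting approximation. Lim and Choi [9] optimize a two-block partition for a different purpose, the mixing of a sampler.

The closest work is that of Henzinger, Jin, Peng, and Williamson [10]. Their method for Laplacian systems is in effect two-group aggregation, with the groups drawn at random from the cuts of a spanning tree. Its step bound is nearly linear in the number of edges. Greedy subspace correction is analyzed abstractly by Griebel and Oswald [11]. For piecewise constant corrections, our result identifies the constant that governs such a greedy method and shows that no other strategy does much better.

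Several of our tools come from elsewhere. Descent along indicator vectors found by minimum cuts is used in [12], [13]. For a given pair $A,B$, the reciprocal of the two-group ratio above is the transmission coefficient of variational transition state theory [14]. Slicing a vector into bands and comparing each band with a capacity is Maz'ya's truncation argument [15].

Section II describes the effect of one step, and Section III defines $\kappa_m$. Sections IV and V prove the two halves of (2). Section VI bounds $\kappa_m$ for weakly coupled classes. Section VII contains the examples, including an irreversible chain on which the method of [1] diverges without its safeguards. Section VIII treats the average cost problem.

## II. Aggregation Steps and the Energy of the Error

The following assumption holds throughout, except in Example 5.

*Assumption 1:* We have $2\le m\le n$, and there is a probability vector $\pi$ with positive coordinates such that $\pi_ip_{ij}=\pi_jp_{ji}$ for all $i,j$.

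Thus the chain may have any number of ergodic classes, but no transient states. We write $q=m-1$, $e$ for the vector of ones, and $1_G$ for the indicator of a set $G$. We also use

$$\langle x,w\rangle=\sum_i\pi_ix(i)w(i),\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\langle x,e\rangle,\qquad F(x)=\max_ix(i)-\min_ix(i).$$

Given a partition into at most $m$ nonempty groups, let the columns of $W$ be their indicators. Put $D=\operatorname{diag}(\pi)$ and $Q=(W^{\mathrm T}DW)^{-1}W^{\mathrm T}D$. The aggregation step replaces $J$ by

$$J_1=J+Wy,\qquad y=(I-\alpha QPW)^{-1}Q(T(J)-J). \tag{3}$$

For symmetric $P$ and uniform $\pi$, this is exactly the step of [1].

Denote the error by $x=J^*-J$ and the residual by $r=T(J)-J=(I-\alpha P)x$. Define the *conductances*

$$c_{ij}=\alpha\pi_ip_{ij}+(1-\alpha)\pi_i\pi_j$$

and the *energy*

$$E(x,w)=\sum_{i<j}c_{ij}\,(x(i)-x(j))(w(i)-w(j)),\qquad E(x)=E(x,x).$$

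Since $c_{ij}=c_{ji}$ and $\sum_jc_{ij}=\pi_i$, we have

$$E(x,w)=\langle r-\bar re,\,w\rangle, \tag{4}$$

so $E(x,w)$ can be computed without knowing $J^*$. For the same reason,

$$\sum_{i<j}c_{ij}\le\tfrac12,\qquad E(w)\le2\|w\|^2. \tag{5}$$

Like the span $F$ used in [1], the energy ignores the constant component of the error. The next lemma shows that any aggregation step removes this component.

*Lemma 1:*

a) After the step (3), the error $x_1$ satisfies $\bar x_1=0$ and

$$E(x)-E(x_1)=E(Wy)=\max_{w\in\operatorname{range}W}\,[\,2E(x,w)-E(w)\,]. \tag{6}$$

b) A successive approximation step does not increase $E(x)$. If $\bar x=0$, it keeps the mean zero and lowers the energy by $\langle r,(I+\alpha P)r\rangle$.

*Proof:*

a) By (3), the new residual $r_1$ satisfies $Qr_1=0$. It is therefore orthogonal to the range of $W$, which contains $e$. Hence $(1-\alpha)\bar x_1=\bar r_1=0$, and by (4), $E(x_1,w)=0$ on the range of $W$. So $Wy$ is an orthogonal projection of $x$ with respect to $E$, which gives (6).

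b) Constants do not affect $E$, so let $\bar x=0$. The new error is $x-r=\alpha Px$, which has mean zero. The decrease is $2E(x,r)-E(r)=\langle r,(I+\alpha P)r\rangle$. This is nonnegative because $P$ is self-adjoint with eigenvalues in $[-1,1]$. Q.E.D.

By (6), the largest decrease that $m$ groups can give is

$$\Delta_m(x)=\max\left\{\frac{E(x,w)^2}{E(w)}\ \middle|\ w\text{ is nonconstant and takes at most }m\text{ values}\right\}.$$

Let $c(G)=E(1_G)$ be the total conductance across the boundary of $G$. Let $c_*$ be its minimum over nonempty proper subsets $G$, and define

$$L=\log_2(1/c_*).$$

Since $c(G)\ge(1-\alpha)\pi(G)(1-\pi(G))$ and $c(\{i\})\le\pi_i$, we have

$$\tfrac12(1-\alpha)\min_i\pi_i\le c_*\le 1/n. \tag{7}$$

We will often use the following fact. Suppose each of $w_1,\dots,w_k$ is obtained by applying a nondecreasing function to the coordinates of one common vector. Then their differences across any pair of states agree in sign, and so

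$$E(w_1)+\dots+E(w_k)\le E(w_1+\dots+w_k). \tag{8}$$

In particular, a vector $w$ with $k+1$ values has a *layer decomposition*

$$w=(\min_iw(i))\,e+\sum_{l=1}^k\delta_l1_{G_l},\qquad \sum_{l=1}^k\delta_l^2\,c(G_l)\le E(w), \tag{9}$$

where the $G_l$ are its upper level sets and the $\delta_l$ are the gaps between consecutive values.

*Lemma 2:* For all $x$, we have $F(x)\le\sqrt{E(x)}/c_*$ and $E(x)\le(n-1)\Delta_2(x)$.

*Proof:* Apply (9) to $x$. By the Cauchy–Schwarz inequality, $E(x)\ge c_*F(x)^2/(n-1)$, and (7) gives the first claim. For the second,

$$E(x)=\sum_l\delta_lE(x,1_{G_l})\le\sum_l\delta_l\sqrt{\Delta_2(x)c(G_l)}\le\sqrt{(n-1)\Delta_2(x)E(x)}.$$

Q.E.D.

Once $\bar x=0$ we have $\max_i|x(i)|\le F(x)$. Bounds on the energy thus yield bounds in the sup norm.

## III. The Recrossing Number

For disjoint nonempty sets of states $A$ and $B$, let

$$C(A,B)=\min\{E(f)\mid f=1\text{ on }A,\ f=0\text{ on }B\}.$$

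Let $C_m(A,B)$ be the same minimum over vectors $f$ with at most $m$ values. In both problems we may take $0\le f\le1$, because truncation does not increase $E$. The *recrossing number* is

$$\kappa_m=\max_{A,B}\frac{C_m(A,B)}{C(A,B)}. \tag{10}$$

To interpret (10), consider the chain that moves according to $P$ with probability $\alpha$ and otherwise restarts from $\pi$. By Dirichlet's principle [16], $C(A,B)$ is its long-run frequency of passages from $A$ to $B$. Now aggregate this chain into at most $m$ groups, with $A$ inside one group and $B$ inside another. The least frequency of passages between these two groups, over all such aggregated chains, is $C_m(A,B)$. The proofs use only the definition (10).

Every level set in the layer decomposition of a minimizing $f$ separates $A$ from $B$, and the gaps sum to one. So (9) gives $C(A,B)\ge C_2(A,B)/(n-1)$, and

$$1\le\kappa_m\le\kappa_2\le n-1. \tag{11}$$

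By a *step* we mean either an aggregation step with at most $m$ groups or a successive approximation step. Let $N_m$ be the least $t$ such that, for every $g$ and every starting vector, some sequence of at most $t$ steps reduces $\sqrt{E(x)}$ to half its initial value or less. The sequence may be chosen with full knowledge of $J^*$.

*Theorem 1:* Let Assumption 1 hold.

a) An aggregation step whose groups are given by the minimum cut rule of Section IV satisfies

$$E(x_1)\le\left(1-\frac1{1080\,\kappa_m(L+3)^2}\right)E(x). \tag{12}$$

b) There is a cost vector for which, starting from $J=0$, every sequence of steps that halves $\sqrt{E(x)}$ has length at least $\kappa_m/432$.

Since $1080\ln4<1498$, the theorem implies (2). By Lemma 1b), successive approximation steps may be inserted freely between the steps of part a), and no safeguards are needed.

The proof rests on two ways of rounding a vector. Define

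$$V(f)=\sum_{i<j}c_{ij}|f(i)-f(j)|,\qquad \Phi(f)=E(f)+V(f)/q.$$

*Lemma 3:*

a) There is a vector $h$ with coordinates in $\{0,1/q,\dots,1\}$, equal to 1 on $A$ and 0 on $B$, such that $E(h)\le4C_m(A,B)$.

b) If $f\ge1$ on $A$ and $f\le0$ on $B$, then $C_m(A,B)\le\Phi(f)$.

*Proof:*

a) Let $f=\sum_l\delta_l1_{G_l}$ attain $C_m(A,B)$. There are at most $q$ gaps and they sum to one, so $\sum_l\lfloor2q\delta_l\rfloor\ge q$. Choose integers $k_l$ with $0\le k_l\le2q\delta_l$ and $\sum_lk_l=q$. Put $h=\sum_l(k_l/q)1_{G_l}$. Then $|h(i)-h(j)|\le2|f(i)-f(j)|$ for all $i,j$.

b) Truncate $f$ to $[0,1]$, which does not increase $\Phi$. Let $h(i)=\lfloor qf(i)+\omega\rfloor/q$, with $\omega$ uniform on $[0,1)$. Then $h$ is admissible for $C_m(A,B)$. The random integer $q|h(i)-h(j)|$ takes at most two adjacent values and has mean $q|f(i)-f(j)|$, so its variance is at most its mean. Hence the expected value of $E(h)$ is at most $\Phi(f)$. Q.E.D.

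## IV. Adaptive Choice of the Groups Based on Minimum Cuts

The rule maximizes the right side of (6) over corrections with equally spaced values.

*Step 1:* Compute $r=T(J)-J$ and $\sigma=\|r-\bar re\|$. If $\sigma=0$, use a single group, which yields $J^*$.

*Step 2:* For each $\eta=2^s\sigma$, with $s$ an integer and $|s|\le10L$, maximize

$$2\eta\,\langle r-\bar re,z\rangle-\eta^2E(z)\qquad\text{over }z\in\{0,1,\dots,q\}^n. \tag{13}$$

*Step 3:* Take the $z$ that gives the largest value overall, and group together the states on which it is equal.

Any upper bound on $L$, such as the one from (7), may be used in Step 2. The negative of the objective in (13) is a sum of functions of single coordinates and convex functions of differences of coordinates. By Ishikawa's construction [17], such a sum is minimized over $\{0,\dots,q\}^n$ by one minimum cut in a network with $O(nq)$ nodes. The rule therefore solves $O(L)$ minimum cut problems.

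To analyze the rule, we first round the error to a coarse grid in such a way that the jumps fall where they cost little energy.

*Lemma 4:* Let $\min_ix(i)=0$ and $\delta>0$. There is a vector $x^\delta$ with the following properties.

a) Its coordinates are multiples of $\delta/q$, and $x^\delta=0$ if $\delta>F(x)$.

b) If $x(i)\in[l\delta,(l+1)\delta]$ for an integer $l\ge0$, then $x^\delta(i)$ lies in the same interval.

c) $E(x^\delta)\le15\,\kappa_mE(x)$.

*Proof:* For $l=0,1,\dots$, let $f_l$ be the truncation of $x/\delta-le$ to $[0,1]$. Then $x=\delta\sum_lf_l$, and by (8),

$$\delta^2\sum_lE(f_l)\le E(x).$$

The set $B_l=\{f_l=0\}$ is nonempty. If $A_l=\{f_l=1\}$ is empty, put $h_l=0$. Otherwise let $h_l$ be given by Lemma 3a) for the pair $A_l,B_l$. In both cases $h_l$ agrees with $f_l$ wherever $f_l$ is 0 or 1, and

$$E(h_l)\le4\kappa_mE(f_l).$$

Put $x^\delta=\delta\sum_lh_l$. Properties a) and b) follow directly.

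For c), fix two states $i,j$. There are at most two indexes $l$ for which $f_l(i)$ or $f_l(j)$ lies strictly between 0 and 1. For the other indexes, $h_l(i)-h_l(j)=f_l(i)-f_l(j)$, and these terms add up to at most $|x(i)-x(j)|/\delta$ in absolute value. Therefore

$$(x^\delta(i)-x^\delta(j))^2\le3(x(i)-x(j))^2+3\delta^2\sum_l(h_l(i)-h_l(j))^2.$$

Multiplying by $c_{ij}$ and summing gives $E(x^\delta)\le(3+12\kappa_m)E(x)$, and $\kappa_m\ge1$. Q.E.D.

The vector $x^\delta$ may take very many values. The difference $x^\delta-x^{2\delta}$, however, takes only $O(m)$ values, and it plays the role of one digit of $x$. We show that some digit is well correlated with $x$.

*Lemma 5:* Let $x$ be nonconstant, and let $\gamma$ be the maximum of $E(x,z)^2/E(z)$ over nonconstant $z\in\{0,\dots,q\}^n$. Then

$$\gamma\ge\frac{E(x)}{960\,\kappa_m(L+3)^2}.$$

*Proof:* Normalize $x$ so that $\min_ix(i)=0$ and $E(x)=1$. Let $K=\lfloor L\rfloor+3$ and $\delta_k=2^k/4$. By Lemma 2, $\delta_K>F(x)$, so $x^{\delta_K}=0$.

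The coordinates of $x-x^{\delta_0}$ are at most $1/4$ in absolute value, so (5) gives $E(x-x^{\delta_0})\le1/8$. Hence

$$\sum_{k=0}^{K-1}E(x,\ x^{\delta_k}-x^{\delta_{k+1}})=E(x,x^{\delta_0})\ge1-\sqrt{1/8}\ge\tfrac12.$$

For some $\delta=\delta_k$, the vector $d=x^\delta-x^{2\delta}$ therefore satisfies $E(x,d)\ge1/(2K)$. By Lemma 4c), $E(d)\le60\kappa_m$.

By Lemma 4a) and b), the coordinates of $d$ are multiples of $\delta/q$ in $[-2\delta,2\delta]$. Slice this interval into four bands of width $\delta$. This writes $d+2\delta e=w_1+\dots+w_4$, where each $w_a$ is a nondecreasing function of $d$ and lies in $(\delta/q)\{0,\dots,q\}^n$. Using (8),

$$\frac1{2K}\le\sum_{a=1}^4\sqrt{\gamma E(w_a)}\le\sqrt{4\gamma E(d)}\le\sqrt{240\,\gamma\kappa_m}.$$

Q.E.D.

*Proof of Theorem 1a):* We may assume that $x$ is nonconstant. Let $z$ attain $\gamma$. Replacing $z$ by $qe-z$ if necessary, assume $E(x,z)>0$. Put $\eta^*=E(x,z)/E(z)$. By (4), the value of (13) at this $z$ is

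$$\gamma\,[\,1-(1-\eta/\eta^*)^2\,].$$

This is at least $8\gamma/9$ on the interval $[2\eta^*/3,\,4\eta^*/3]$, which contains a number $2^s\sigma$. We check that $|s|\le10L$.

From (4) and (5), $\sigma^2=E(x,r-\bar re)\le\sigma\sqrt{2E(x)}$. From (4) and Lemma 2, $E(x)\le\sigma F(x)\le\sigma\sqrt{E(x)}/c_*$. Since $z$ is a nonconstant integer vector with span at most $q$, we have altogether

$$\sigma^2/2\le E(x)\le\sigma^2/c_*^2,\qquad c_*\le E(z)\le q^2/2.$$

By (7) and (11), $q$ and $\kappa_m$ are at most $1/c_*$, and $L+3\le2/c_*$. Now $(\eta^*)^2=\gamma/E(z)$ and $\gamma\le E(x)$, so Lemma 5 gives

$$\sigma^2c_*^5/3840\le(\eta^*)^2\le\sigma^2c_*^{-3}.$$

As $c_*\le1/2$, the interval above lies within $[\sigma c_*^{10},\sigma c_*^{-10}]$, as required.

The pair $(\eta,z)$ selected by the rule thus has value at least $8\gamma/9$. The vector $\eta z$ is in the range of the resulting $W$. By (6), the energy falls by at least $8\gamma/9$, and Lemma 5 gives (12). Q.E.D.

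For two groups, $\gamma=\Delta_2(x)$, so the rule achieves at least $8/9$ of the best possible decrease. It also has a simple relation to the rule of [1]. If $u$ minimizes $\|u-r\|^2+\eta V(u)$, then the indicator of $\{u>\bar r\}$ solves (13); see [18]. Good groups are therefore still obtained by thresholding the residual, after it has been smoothed in total variation.

Approximate cuts suffice as well. Suppose we have a weighted tree whose leaves are the states. Suppose that for every $G$, the lightest tree cut separating $G$ from its complement has weight between $c(G)$ and $\beta c(G)$. Use this weight in place of $E(z)$ in (13), and extend the range of $s$ by $\lceil\log_2\beta\rceil$. Each two-group problem is then solved in one pass up and down the tree, and the guaranteed decrease is divided by $\beta$. Räcke [19] showed that such a tree always exists with $\beta=O(\log^3n)$.

## V. A Lower Bound for Every Choice of Groups

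An error that defeats every single step might conceivably yield to a well-planned sequence of steps. The next lemma excludes this.

*Lemma 6:* Let the initial error $x_0\ne0$ have mean zero, and let $r_0$ be its residual. Suppose that $\Delta_m(x_0)\le a$ and $2\|r_0\|^2\le a$. Then any sequence of $t$ steps with $E(x_t)\le E(x_0)/4$ has

$$t\ge\frac{E(x_0)}{36\,a}.$$

*Proof:* Write $E_0=E(x_0)$. Since $t\ge1$, we may assume $E_0\ge a$. We measure progress against the fixed vector

$$u=x_0-\tfrac12r_0=\tfrac12(I+\alpha P)x_0.$$

By Lemma 1b), $E(u)\le E_0$. By (4), $E(u,x_0)=E_0-\|r_0\|^2/2\ge E_0-a/4$. Therefore

$$E(u,x_0-x_t)\ge E_0-a/4-E_0/2\ge E_0/4. \tag{14}$$

Let $w_k$ be the correction made in step $k$, and let $\epsilon_k\ge0$ be the resulting decrease in energy. By Lemma 1, all the errors have mean zero.

For an aggregation step, $w_k$ has at most $m$ values and $E(w_k)=\epsilon_k$. Since $E(r_0)\le a$ by (5),

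$$E(u,w_k)\le|E(x_0,w_k)|+\tfrac12|E(r_0,w_k)|\le\tfrac32\sqrt{a\epsilon_k}.$$

For a successive approximation step, $\epsilon_k=\langle w_k,(I+\alpha P)w_k\rangle$. The Cauchy–Schwarz inequality for $I+\alpha P$ gives

$$E(u,w_k)=\tfrac12\langle(I+\alpha P)r_0,w_k\rangle\le\tfrac12\sqrt{a\epsilon_k}.$$

Since $\sum_k\epsilon_k\le E_0$, summing over $k$ gives $E(u,x_0-x_t)\le\frac32\sqrt{atE_0}$. Comparison with (14) proves the lemma. Q.E.D.

*Proof of Theorem 1b):* Let $A,B$ attain (10). Let $f$ minimize the convex function $\Phi$ subject to $f\ge1$ on $A$ and $f\le0$ on $B$. By truncation we may take $0\le f\le1$.

By the optimality conditions, $\Phi$ has a subgradient $\xi$ at $f$ that is nonnegative on $A$, nonpositive on $B$, and zero elsewhere. Every subgradient has the form

$$\xi^{\mathrm T}w=2E(f,w)+\frac1q\sum_{i<j}c_{ij}s_{ij}(w(i)-w(j)), \tag{15}$$

where $|s_{ij}|\le1$ and $s_{ij}(f(i)-f(j))=|f(i)-f(j)|$. In particular, $\xi^{\mathrm T}e=0$ and $|\xi(i)|\le3\pi_i$. Put

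$$v=\xi^{\mathrm T}f=2E(f)+V(f)/q.$$

The coordinates of $\xi$ sum to $v$ on $A$ and to $-v$ on $B$. By Lemma 3b), $v\ge C_m(A,B)>0$.

Take the cost vector $g(i)=\xi(i)/\pi_i$ and start from $J=0$. Then $r_0=g$ and $x_0$ have mean zero, and $E(x_0,w)=\xi^{\mathrm T}w$. We estimate the three quantities that appear in Lemma 6.

First, if $f^*$ attains $C(A,B)$, then $E(x_0,f^*)=v$. Hence

$$E(x_0)\ge v^2/C(A,B)\ge v\,\kappa_m.$$

Second, $\|r_0\|^2=\sum_i\xi(i)^2/\pi_i\le3\sum_i|\xi(i)|=6v$.

Third, let $w$ be nonconstant with at most $m$ values, scaled so that $E(w)=v$. In its layer decomposition, let $w'$ collect the terms with gaps at least $1/q$, and let $w''$ collect the others. There are at most $q$ gaps, so $F(w'')\le1$ and $\xi^{\mathrm T}w''\le v$. Every nonzero difference of coordinates of $w'$ is at least $1/q$ in absolute value, so $V(w')/q\le E(w')\le v$. By (15) and $E(f)\le v/2$,

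$$\xi^{\mathrm T}w'\le2\sqrt{E(f)E(w')}+V(w')/q\le(\sqrt2+1)v.$$

Thus $\xi^{\mathrm T}w\le(2+\sqrt2)v$. The same holds for $-w$, so $\Delta_m(x_0)\le12v$.

Lemma 6 with $a=12v$ now gives $t\ge\kappa_m/432$. Q.E.D.

## VI. Chains with Weakly Coupled Classes

We now bound $\kappa_m$ for the kind of chain that motivated [1]. The first bound depends only on which transitions are possible.

*Lemma 7:* If no simple path in the transition graph of $P$ contains more than $\ell$ states, then $\kappa_2\le2\ell$.

*Proof:* Form a network with an edge of capacity $\alpha\pi_ip_{ij}$ between states $i$ and $j$. Add a node 0, joined to each state $i$ with capacity $(1-\alpha)\pi_i$. The energy of a vector in this network, minimized over its value at node 0, equals $E$. So the maximum flow from $A$ to $B$, which equals the minimum cut, has a value $v\ge C_2(A,B)$.

Decompose a maximum flow into simple paths from $A$ to $B$. Each has at most $2\ell$ edges, so the edge flows $\phi_{ij}\ge0$ sum to at most $2\ell v$. Let $f$ attain $C(A,B)$, and give it the minimizing value at node 0. Since $f$ falls by one along each path and no edge flow exceeds its capacity,

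$$v\le\sum\phi_{ij}|f(i)-f(j)|\le\sqrt{2\ell v}\,\sqrt{C(A,B)}.$$

Hence $C_2(A,B)\le v\le2\ell\,C(A,B)$. Q.E.D.

Now let the states be divided into classes, which the algorithm need not know. Let $\Pi$ replace a vector by its $\pi$-weighted average over each class.

*Theorem 2:* Let Assumption 1 hold, and suppose that the following hold for some $\lambda\ge0$ and $\ell\ge1$.

i) For all $f$, the sum of $\pi_ip_{ij}(f(i)-f(j))^2$ over pairs $i<j$ in a common class is at least $\lambda\|f-\Pi f\|^2$.

ii) From each state, the probability of leaving its class in one transition is at most $\lambda$.

iii) In the graph that joins two classes when a transition between them is possible, no simple path contains more than $\ell$ classes.

Then

$$\kappa_m\le2400\,\ell+\frac{23}{(m-1)\sqrt{1-\alpha+\alpha\lambda}}. \tag{16}$$

*Proof:* Fix $A,B$. Let $f$ attain $C=C(A,B)$, with $0\le f\le1$. Put $u=f-\Pi f$ and $\lambda'=1-\alpha+\alpha\lambda$, and let $S$ denote the sum in i). Since $\|u\|\le\|f-\bar fe\|$,

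$$C\ge\alpha S+(1-\alpha)\|u\|^2\ge\lambda'\|u\|^2.$$

Within a class, $u$ and $f$ have the same differences. Using ii) for the pairs in different classes, and then i),

$$E(u)\le\alpha(S+2\lambda\|u\|^2)+(1-\alpha)\|u\|^2\le3C.$$

It follows that $E(\Pi f)\le(1+\sqrt3)^2C\le8C$.

We first separate $A$ from $B$ at the level of classes. On vectors that are constant on classes, $E$ is the energy of the reversible chain obtained by aggregating the classes. Apply Lemma 7 to that chain and the sets $\{\Pi f\ge2/3\}$ and $\{\Pi f\le1/3\}$. The truncation of $3\Pi f-e$ to $[0,1]$ is admissible for this pair and has energy at most $72C$. So some union of classes $G$ contains the first set, avoids the second, and satisfies

$$c(G)\le144\,\ell\,C.$$

If one of the two sets is empty, take for $G$ the empty set or the whole state space.

We next correct the states that lie far from their class average. Let $z(i)=u(i)|u(i)|$ and $h=1_G+9z$. On $A$ we have $u\ge0$, with $u>1/3$ outside $G$, so $h\ge1$. On $B$ we have $u\le0$, with $u<-1/3$ inside $G$, so $h\le0$.

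As in the usual proof of Cheeger's inequality [20], we use

$$|z(i)-z(j)|\le(|u(i)|+|u(j)|)\,|u(i)-u(j)|.$$

Since $|u|\le1$, this gives $E(z)\le4E(u)\le12C$. By the Cauchy–Schwarz inequality it also gives

$$V(z)\le\sqrt{2\|u\|^2E(u)}\le C\sqrt{6/\lambda'}.$$

Finally, by Lemma 3b),

$$C_m(A,B)\le\Phi(h)\le3c(G)+162E(z)+9V(z)/q\le\left(432\,\ell+1944+\frac{23}{q\sqrt{\lambda'}}\right)C.$$

Q.E.D.

Condition i) says that each class, taken by itself, has spectral gap at least $\lambda$. Combining Theorems 1 and 2, with $\lambda\le1$, gives the following cases.

*Case 1: An arbitrary reversible chain.* Take one class and $\lambda=0$. Then

$$N_m=O\!\left(\Big(1+\frac1{m\sqrt{1-\alpha}}\Big)L^2\right). \tag{17}$$

Apart from the factor $L^2$, two groups already match the dependence on $\alpha$ of Chebyshev acceleration. They do so without memory of earlier iterates and without any successive approximation steps.

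*Case 2: Block-diagonal $P$.* Here $\ell=1$, and $N_2=O(L^2/\sqrt\lambda)$ for any number of blocks of any sizes.

*Case 3: Weakly coupled classes.* Under i)–iii), $N_2=O((\ell+1/\sqrt\lambda)L^2)$. We may always take $\ell$ to be the number of classes. If the classes are coupled along a tree of bounded depth, then $\ell$ is bounded however many classes there are. The coupling strengths may differ by any number of orders of magnitude.

## VII. Examples

In these examples $\pi$ is uniform, $\alpha\ge3/4$, and the starting vector is zero. The first two show that each side of (2) is attained.

*Example 1: A random walk.*

Let $n=\lfloor(1-\alpha)^{-1/2}\rfloor$. Let the chain move to each neighbor on a line with probability $1/2$, holding at the ends. Write $E'$ for the part of $E$ that comes from $\alpha\pi_ip_{ij}$, so that each edge of the line has conductance $\alpha/(2n)$. The remaining part of $E(f)$ is at most $(1-\alpha)F(f)^2/4$, which is at most $E'(f)$. Hence $E'\le E\le2E'$.

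Take the two end states as $A$ and $B$. A linear $f$ gives $C(A,B)\le\alpha/(n(n-1))$, while (9) gives $C_m(A,B)\ge\alpha/(2nq)$. Therefore

$$\kappa_m\ge\frac{n-1}{2(m-1)},$$

and (17) is sharp apart from $L^2$. Moreover, Lemma 2 gives $N_2\le2(n-1)\le4\kappa_2$. For this chain the lower bound in (2) has the right order.

*Example 2: The squared logarithm is necessary.*

Let $n=2^H$ with $H\ge2$, and number the states $0,\dots,n-1$. For $k=1,\dots,n-1$, edge $k$ joins states $k-1$ and $k$. Its *depth* is $d(k)=H-1-\nu$, where $2^\nu$ is the largest power of two dividing $k$. There are $2^d$ edges of depth $d$, for $d=0,\dots,H-1$.

Let the chain cross edge $k$ in either direction with probability $2^{d(k)}/n^3$, and otherwise stay in place. Let $1-\alpha\le n^{-5}$. In $E'$, edge $k$ has conductance $b\,2^{d(k)}$, where $b=\alpha n^{-4}$. Since $F(f)^2\le nE'(f)/b$, we again have $E'\le E\le2E'$. Also $c_*\ge b$, so $L\le4H+1$.

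We first show that $\kappa_2\le2H$. For $E'$, both minimizations in (10) split over the stretches between consecutive states of $A\cup B$. Only stretches with one end in each set contribute. If the least depth in such a stretch is $d_0$, its two-valued minimum is $b\,2^{d_0}$. The stretch contains at most $2^{d-d_0}$ edges of depth $d$, so the reciprocals of its conductances sum to at most $H/(b\,2^{d_0})$. Its unrestricted minimum is therefore at least $b\,2^{d_0}/H$. The ratio is at most $H$ for $E'$, and at most $2H$ for $E$.

Now define $\xi$ by

$$\xi^{\mathrm T}w=\sum_kd(k)\,(w(k)-w(k-1)),$$

and take $g=n\xi$, so that $E(x_0,w)=\xi^{\mathrm T}w$. Testing with the vector $w$ whose increments are $d(k)/(b\,2^{d(k)})$ gives

$$E(x_0)\ge\frac1{2b}\sum_{d=0}^{H-1}d^2\ge\frac{(H-1)^3}{6b}.$$

Let $G$ be a nonempty proper set of states. Let $Z$ be the sum of $2^{d(k)}$ over its boundary edges, and put $\theta=\log_2\sqrt Z$. The boundary edges enter $\xi^{\mathrm T}1_G$ with alternating signs, so

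$$|\xi^{\mathrm T}1_G|\le\theta+\sum_{k\text{ on the boundary}}|d(k)-\theta|.$$

The first term is at most $\sqrt Z$. The edges with $d(k)>\theta$ contribute at most $\sum2^{d(k)-\theta}\le\sqrt Z$. The others contribute at most

$$\sum_{0\le d\le\theta}2^d(\theta-d)\le2^\theta\sum_{j\ge0}(j+1)2^{-j}=4\sqrt Z.$$

Since $c(G)\ge bZ$, we obtain $\Delta_2(x_0)\le36/b$. Also $\|g\|^2\le n^2H^2\le1/b$. Lemma 6 with $a=36/b$ yields

$$N_2\ge(H-1)^3/7776,$$

while $\kappa_2(L+3)^2=O(H^3)$. For this chain the upper bound in (2) has the right order.

In the next two examples the states form disjoint pairs, and the chain can only exchange the two states of a pair. By Lemma 7, $\kappa_2\le4$. The minimum cut rule with two groups therefore halves the error in $O(\log^2(n/(1-\alpha)))$ steps.

*Example 3: Groups based on residual size.*

Let states 1 and 2 be exchanged with probability one, and let states 3 and 4 be absorbing. Take $g=(1,-1,1,-1)^{\mathrm T}$. Consider any rule that keeps states with equal residuals together, such as that of [1] with any $m$.

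Suppose the residual has the form $(\pm a,\mp a,a,-a)^{\mathrm T}$, as it does initially. With one group the correction is zero. With two groups, $r$ lies in the range of $W$ and $QPr=0$, so (3) gives $Wy=r$. The aggregation step is then just a successive approximation step. Such a step preserves the form of the residual and multiplies $E(x)$ by exactly $\alpha^2$. At least $\ln2/\ln(1/\alpha)$ steps are needed to halve the error.

*Example 4: Fixed groups with Krylov acceleration.*

Let $t=\lfloor\frac12(1-\alpha)^{-1/2}\rfloor$. Let $\theta_0>\dots>\theta_t$ be the extreme points on $[-1,1]$ of the Chebyshev polynomial of degree $t$. For each $j$, take $m+1$ pairs with exchange probability $(1-\theta_j)/2$.

Fix any partition into $m$ groups. Let $\mathcal W$ be the smallest $P$-invariant subspace containing the columns of $W$. We construct a cost vector for which no $J$ in

$$\operatorname{span}\{g,Pg,\dots,P^{t-1}g\}+\mathcal W \tag{18}$$

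halves the error. This space contains everything obtainable from $t$ successive approximation steps, any number of aggregation steps with the fixed groups, and linear combinations of iterates.

For each $j$, the pairs supply an $(m+1)$-dimensional space of mean-zero eigenvectors with eigenvalue $\theta_j$. It contains a vector $v_j$ with $E(v_j)=1$ that is orthogonal to the columns of $W$. The $v_j$ are orthogonal with respect to $E$, both to one another and to $\mathcal W$.

The rest follows the classical argument for the conjugate gradient method [21]. Lagrange interpolation gives numbers $b_j$ of alternating sign such that $p(1/\alpha)=\sum_jb_jp(\theta_j)$ for all polynomials $p$ of degree at most $t$. Taking for $p$ the Chebyshev polynomial,

$$b:=\sum_j|b_j|=\cosh(t\operatorname{arccosh}(1/\alpha))\le\cosh(2t\sqrt{1-\alpha})<2.$$

Choose $g$ so that $x_0=\sum_j\sqrt{|b_j|}\,v_j$, which has energy $b$. For $J$ in (18), the error is $p(P)x_0$ plus a vector of $\mathcal W$, where $\deg p\le t$ and $p(1/\alpha)=1$. By the Bessel and Cauchy–Schwarz inequalities, its energy is at least

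$$\sum_j|b_j|\,p(\theta_j)^2\ge1/b>E(x_0)/4.$$

On the same chain, the minimum cut rule needs $O(\log^2(m/(1-\alpha)))$ steps with only two groups.

*Example 5: An irreversible chain.*

Without Assumption 1, an aggregation step need not reduce the error. Let $P$ move deterministically around a cycle of six states, and put

$$u=(2,1,-1,-2,-1,1)^{\mathrm T},\qquad v=(0,1,1,0,-1,-1)^{\mathrm T}.$$

Then $Pu=(u-3v)/2$ and $Pv=(u+v)/2$. For $m\ge5$, the rule of [1] applied to either vector produces its level sets as groups, and the other vector averages to zero on each of them.

By (3), an aggregation step therefore turns the residual $u$ into $-3\alpha v/(2-\alpha)$, and the residual $v$ into $\alpha u/(2-\alpha)$. A successive approximation step only rotates the residual and multiplies it by $\alpha$. Take $g=u$, with $k$ successive approximation steps after each aggregation step. Every two iterations multiply the span of the residual by

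$$3\alpha^{2k+2}/(2-\alpha)^2.$$

For every fixed $k$, this exceeds one when $\alpha$ is near one. Convergence without safeguards, which was left open in [1], therefore fails in general.

## VIII. The Average Cost Problem

Let $P$ be reversible and irreducible. The differential cost solves (1) with $\alpha=1$ and with $g$ replaced by $g-\bar ge$. It is unique up to a constant, so we may normalize every error to have mean zero. In the aggregation step, $y$ is now any solution of

$$(I-QPW)y=Qr.$$

A solution exists because the aggregated chain is irreducible and $Qr$ has mean zero under its stationary distribution.

With $c_{ij}=\pi_ip_{ij}$, equation (4) and Lemma 1 remain valid. Irreducibility gives $c_*>0$, which takes the place of the first inequality in (7). The proofs of Theorems 1 and 2 use $\alpha<1$ nowhere else. Both theorems therefore hold for $\alpha=1$, with $\lambda>0$ in Theorem 2. For weakly coupled classes, the coupling strengths enter the resulting step bound only through the logarithm $L$.

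## IX. Conclusion

For reversible chains, the best speed available to adaptive aggregation is set, up to a squared logarithm, by the recrossing number. This distinguishes two reasons why a chain can be slow. If it is slow because of sharp bottlenecks, few crossings are wasted, and two groups can deal with many bottlenecks at once. If it is slow because it diffuses through a long channel, every boundary is recrossed many times, and no choice of a few groups avoids the resulting delay.

Two questions remain open. The first is whether (2) has a counterpart for irreversible chains or chains with transient states. Example 5 shows that the monotonicity on which our proofs rely is lost for irreversible chains. The second is how closely a rule as cheap as sorting can approach the minimum cut rule on problems of practical interest. We have not tested this computationally.
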